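# Partially-Typed NER Datasets Integration: From a Linear to a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A named entity recognition (NER) model often has to be trained from $N$ datasets, each annotated with only some of the target types. Zhi et al. (2020) showed that the fully-typed error of a model lies between the average and the sum of its $N$ partial errors. Minimizing that sum therefore comes within a factor $N$ of the best model in the class.

We show that a different learner reduces the factor to $O(\log N/\log\log N)$. With $n$ sentences per dataset, its additional error is $d/n$ times a polynomial in $\log N$ and $\log\log(Kn)$. Here $d$ is the DS dimension of the class and $K$ is the number of label sequences per sentence. Existing partial-label bounds pay $\log K$ instead.

We obtain a whole trade-off between the factor and the sample size, and prove that the factor is optimal up to a constant. We also prove that a $\log\log K$ overhead over fully-typed data is unavoidable, even for two noiseless datasets.

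## 1 Introduction

Named entity recognition locates and classifies the entities mentioned in a sentence. Annotating one corpus with every type of interest is expensive, so practitioners combine corpora that cover different types (Greenberg et al., 2018; Huang et al., 2019). The resulting model must get all types right at once, although no training sentence shows all of them. How much accuracy does this cost?

Zhi et al. (2020) gave a first answer. Suppose the partial annotations of a sentence jointly determine its full annotation. Then the fully-typed error $E_{all}$ and the partial errors $E_{\mathcal T_i}$ of any model satisfy

$$
\frac1N\sum_{i=1}^N E_{\mathcal T_i}\le E_{all}\le\sum_{i=1}^N E_{\mathcal T_i}.\tag{1}
$$

Hence a minimizer of $\sum_iE_{\mathcal T_i}$ has error at most $N\cdot\mathrm{OPT}$, where OPT is the best fully-typed error in the model class. For a fixed model, neither side of (1) can be improved. This leaves open whether every learner must lose a factor $N$, and how much data a better learner would need.

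We study both questions under the same unambiguity assumption. Our contributions are the following.

- **A logarithmic guarantee.** For every $B\ge2$, some learner loses only a factor $O(1+\log N/\log B)$. Its additive error is $Bd/n$, up to a polynomial in $\log N$ and $\log\log(Kn)$ (Theorem 1). For noiseless data, this reduces the dependence on sentence length from linear, as in Liu and Dietterich (2014), to polylogarithmic.
- **Lower bounds for all learners.** A factor $\Omega(\log N/\log n)$ is necessary, which matches Theorem 1 (Theorem 2). Even without noise, an error of order $(d/n)\log\log K$ is necessary (Theorem 3).

The results are statistical. Our learner may output a predictor outside the class, and we do not claim that it is computationally efficient.

## 2 Partially-Typed Dataset Analysis

We fix the setting, recall two facts about fully-typed learning, and then prove the main result. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

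### 2.1 Problem Setting

Sentences $X$ come from a countable set. Each has a set $\mathbf Y(X)$ of at most $K$ admissible label sequences, where $K\ge2$. There are $N\ge2$ type sets $\mathcal T_1,\dots,\mathcal T_N$. The $i$-th *view* $\mathcal T_i(y)$ of a label sequence $y$ is obtained by changing every entity outside $\mathcal T_i$ to `O`. We assume the condition of Zhi et al. throughout.

**Unambiguity.** For every $X$, the map $y\mapsto(\mathcal T_1(y),\dots,\mathcal T_N(y))$ is injective on $\mathbf Y(X)$.

Our upper bound uses no other property of the views.

Pairs $(X,y)$ follow an arbitrary unknown distribution. The datasets $\mathcal D_1,\dots,\mathcal D_N$ are independent, and $\mathcal D_i$ consists of $n\ge2$ independent copies of $(X,\mathcal T_i(y))$. When the type sets are disjoint, they carry as much annotation as $n$ fully-typed sentences.

### 2.2 Sequence Labeling

A model is a map $h$ with $h(X)\in\mathbf Y(X)$, such as the decoder of a conditional random field (CRF) with fixed tie-breaking. Its errors are

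$$
E_{all}(h)=\Pr[h(X)\ne y],\qquad E_{\mathcal T_i}(h)=\Pr[\mathcal T_i(h(X))\ne\mathcal T_i(y)].
$$

For a class $\mathcal H$ of models, let $\mathrm{OPT}=\inf_{h\in\mathcal H}E_{all}(h)$.

A *pseudo-cube* is a finite nonempty set of vectors in which, for each vector and each coordinate, another vector differs from it in that coordinate only. The *DS dimension* of $\mathcal H$ is the largest number of sentences on which its predictions contain a pseudo-cube (Daniely and Shalev-Shwartz, 2014). Let it be at most an integer $d\ge1$. We use two known results.

**Fact 1** (Pabbaraju, 2026, Theorem 1, applied to the one-inclusion predictor). *There is a rule $\mathcal A$, taking a set of fully-typed examples and a sentence, with the following property. For all $h\in\mathcal H$ and $X_1,\dots,X_m$, at most $d$ indices $u$ satisfy*

$$
\mathcal A\big(\{(X_v,h(X_v))\}_{v\ne u},X_u\big)\ne h(X_u).
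$$

**Fact 2** (Hanneke et al., 2026, Theorem 2.1). *A subset of $\{1,\dots,k\}^m$ of DS dimension at most $d$ has at most $\sum_{i\le d}\binom mi(k-1)^i$ elements.*

By Fact 1, $n$ fully-typed sentences labeled by a model in $\mathcal H$ give expected error at most $d/(n+1)$. This is our benchmark.

### 2.3 Potential of Partially-Typed Datasets

**Theorem 1.** *Let $B\ge2$, and put*

$$
J=\lceil\log_B\log(Kn)\rceil,\qquad R=\min\{J,\lceil\log_B(4N)\rceil\}.
$$

*There is a randomized learner whose output $\hat h$ on $\mathcal D_1,\dots,\mathcal D_N$ satisfies, for every distribution,*

$$
\mathbb E\,E_{all}(\hat h)\le C\,R\left(\mathrm{OPT}+BJ^2\log(2NJ)\,\frac dn\right),
$$

*where $C$ is an absolute constant.*

Write $\lambda=\log N+\log\log(Kn)$. Three choices of $B$ illustrate the trade-off.

| $B$ | Factor on OPT | Additive error |
|---|---|---|
| $2$ | $O(\log N)$ | $O(\lambda^4d/n)$ |
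| $2+\log N$ | $O(\log N/\log\log N)$ | $O(\lambda^5d/n)$ |
| $2N^\eta$, with $0<\eta\le1$ | $O(1/\eta)$ | $O(N^\eta\lambda^4d/n)$ |

The proof keeps a list of candidate labels for each sentence, and divides the logarithm of the list size by $B$ in each of $J$ stages. Labels lost in one stage act as noise in the next, so a constant-factor loss per stage would compound exponentially. We arrange that the noise grows only by a constant factor over all stages together. The price is that we give up on sentences whose noise probability exceeds order $1/R$.

We need two lemmas. The first says that a side variable which predicts surprising values must be informative.

**Lemma 1.** *Let $A,W$ be finite random variables with mutual information $I$. Let $\hat A$ be a function of $W$, and let $G$ be an event on which $A=\hat A$. Let $q$ be the law of $A$, let $f$ be a mode of $q$, and put $\alpha=\Pr[G\mid W]$. For $0<\gamma<1$:*

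*(a) $\mathbb E\big[\mathbb I(G,\ \alpha\ge\gamma)\log_+\frac{\gamma}{e\,q(A)}\big]\le I$.*

*(b) If $\Pr[G^c]\le\gamma/30$, then $\Pr[G,\ \alpha\ge\gamma,\ A\ne f]\le4I$.*

*Proof.* Relative entropy is a sum of terms $\psi(p,p')=p\log(p/p')-p+p'$, and $\psi(p,p')\ge(\sqrt p-\sqrt{p'})^2\ge0$.

For (a), condition on $W$ and let $p=\Pr[A=\hat A\mid W]\ge\alpha$. The relative entropy of the conditional law of $A$ from $q$ is at least

$$
\psi(p,q(\hat A))\ge p\log_+\frac{p}{e\,q(\hat A)}\ge\mathbb I(\alpha\ge\gamma)\,\alpha\log_+\frac{\gamma}{e\,q(\hat A)}.
$$

Averaging over $W$ gives (a).

For (b), let $\rho=\Pr[A\ne f]$. If $\rho\le\gamma/e^2$, the logarithm in (a) is at least $1$ whenever $A\ne f$, and (b) follows.

Otherwise $\Pr[A\ne\hat A]\le\gamma/30\le\rho/4$. Under the product of the laws of $A$ and $W$, the same event has probability at least $\rho$. Data processing gives $I\ge(\sqrt\rho-\sqrt{\rho/4})^2=\rho/4$, which proves (b). ∎

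**A finite pool.** The second lemma concerns a Bayesian version of the problem. Fix $nN+1$ *items* $v$ with sentences $X_v$, which need not be distinct. Their labels $\mathbf y=(y_v)$ are drawn from an arbitrary known prior.

An independent uniform bijection $\sigma$ places the items in $nN+1$ positions. The first $nN$ positions form $n$ *rounds* of $N$ positions each. The $i$-th position of a round shows the $i$-th view of its item's label. The last position holds the test item $v^*$.

Let $h_{\mathbf y}\in\mathcal H$ make the fewest mistakes on the pool, with ties broken in a fixed way, and put $b=\Pr[h_{\mathbf y}(X_{v^*})\ne y_{v^*}]$. Let $r(t)$ be the least probability of mispredicting $y_{v^*}$ from $\sigma$ and the views in the first $t$ rounds. Set $L=20+\log(NJ)$.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that, with $D=C_1RBJ^2Ld$, every integer $1\le t\le n/4$ satisfies*

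$$
r(2t)\le60e^3Rb+\frac Dt+\frac{r(t)}4.
$$

*Proof.* We may assume $t\ge J$, since otherwise $D/t\ge1$. Put

$$
n'=\lfloor t/J\rfloor,\qquad m=\lfloor n'/20\rfloor,\qquad \bar r=r(t)+1/n,\qquad s_k=LB^{J-k}.
$$

We describe a prediction procedure that opens positions one at a time. It first opens rounds $1,\dots,t$. It then runs stages $k=0,\dots,J-1$. Each stage opens $m$ new *auxiliary* positions, followed by the next $n'$ rounds. Auxiliary positions are taken from rounds after $2t$, and only their items are revealed. There are enough such positions because $Jm\le t$.

Call stage $k$ *low* if $s_{k+1}<4NL$, and *high* otherwise. At most $R$ stages are low. Set $\gamma_k=1/(2R)$ in low stages and $\gamma_k=1/(2J)$ in high stages.

The *history* consists of the items and views revealed so far. The analysis also uses independent coins, which are never revealed. Given $\mathbf y$, the coins and the history, the unopened items are uniformly arranged. We use two consequences of this symmetry:

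- Given the history, the arrangement of the unopened items is independent of $\mathbf y$ and the coins.
- A quantity attached to each unopened item by $\mathbf y$, the coins and the history has the same expectation at $v^*$ as at any other unopened position.

At the start of stage $k$, each unopened item $v$ is either *active* or *dropped*, and has a list $\Lambda_k(v)\subseteq\mathbf Y(X_v)$. The status and the list are functions of the history. We maintain

$$
|\Lambda_k(v)|\le e^{s_k},\qquad\Pr\big[|\Lambda_k(v^*)|\ge2\big]\le e^{s_k}\bar r.\tag{2}
$$

Initially all items are active and $\Lambda_0(v)=\mathbf Y(X_v)$. Then (2) holds because $e^{s_0}\ge Kn$.

Call $v$ *good* at stage $k$ if $y_v=h_{\mathbf y}(X_v)\in\Lambda_k(v)$. Let $b_k$ be the probability that $v^*$ is active but not good at the start of stage $k$. Thus $b_0=b$. In Steps 1–4 we fix a stage $k$ and write $\gamma=\gamma_k$.

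**Step 1: a hidden predictor.** Toss a fair coin for each auxiliary item of the stage. Let $S$ consist of those that are active, are good, and get heads. Put $W=(S,(y_v)_{v\in S})$. The procedure does not observe $W$.

For an unopened item $v$, let $G_v$ be the event that $v$ is good and $\mathcal A(W,X_v)=y_v$. Write $G=G_{v^*}$.

Toss a coin for $v^*$ as well, and select among all $m+1$ items by the same rule. The selected labels agree with $h_{\mathbf y}$. By Fact 1, at most $d$ selected items are mispredicted from the other selected items. By symmetry, $v^*$ is such an item with probability at most $d/(m+1)$. Its coin is independent of everything else, so

$$
u_k:=\Pr[v^*\text{ active},\ G^c]\le b_k+\frac{2d}{m+1}\le b_k+\frac{40d}{n'}.\tag{3}
$$

**Step 2: the hidden predictor carries little information.** Let $\mathcal F$ be the history just after the auxiliary positions are opened. Let $m'$ count the auxiliary items whose lists have at least two labels. By (2), $\mathbb E m'\le me^{s_k}\bar r$.

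For any set of auxiliary items, consider its labelings that agree with some model in $\mathcal H$ and lie in the lists. Items with singleton lists offer no choice. By Fact 2, the number of these labelings is at most

$$
\sum_{i\le d}\binom{m'}ie^{is_k}\le e^{3ds_k}(1+e^{-2s_k})^{m'}\le\exp\big(3ds_k+m'e^{-2s_k}\big).
$$

Define a reference sub-probability law $Q$ for $W$, depending only on $\mathcal F$. It chooses a uniform subset of the active auxiliary items, and then a uniform labeling of the kind just counted, if one exists.

Suppose $z$ auxiliary items are active but not good. Given $\mathbf y$ and $\mathcal F$, the set $S$ is a uniform subset of the active good items. The likelihood ratio of $W$ against $Q$ is therefore at most $2^z\exp(3ds_k+m'e^{-2s_k})$. Mutual information is at most the expected logarithm of this ratio. Since $\mathbb Ez=mb_k$ and $s_k\ge L$,

$$
I(W;\mathbf y\mid\mathcal F)\le3ds_k+m(b_k+e^{-L}\bar r).\tag{4}
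$$

Let $\mathcal F_{j,i}$ be the history just before position $i$ of round $j$ of the stage. Let $I_{j,i}(v)$ be the mutual information of $W$ and $\mathcal T_i(y_v)$ under the conditional law given $\mathcal F_{j,i}$. By symmetry, opening that position provides conditional information $\mathbb EI_{j,i}(v^*)$ about $W$.

Given $\mathbf y$ and $\mathcal F$, everything revealed in the $n'$ rounds is independent of $W$. The chain rule and data processing thus bound $\sum_{j,i}\mathbb EI_{j,i}(v^*)$ by (4). So some fixed round $j$ satisfies

$$
\mathcal I:=\sum_{i=1}^N\mathbb EI_{j,i}(v^*)\le\frac{3ds_k+m(b_k+e^{-L}\bar r)}{n'}.\tag{5}
$$

Fix this $j$, and abbreviate $\mathcal F_i=\mathcal F_{j,i}$.

**Step 3: shorter lists.** For an item $v$ that remains unopened, let $q_i$ be the law of $\mathcal T_i(y_v)$ given $\mathcal F_i$, and let $f_i$ be a mode of $q_i$. Put

$$
\delta_i=\Pr[G_v^c\mid\mathcal F_i],\qquad\alpha_i=\Pr[G_v\mid\mathcal F_i,W].
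$$

In a low stage, drop an active item if $\delta_i>\gamma/30$ for some $i$. In a high stage, drop nothing. In both cases define

$$
\ell(y)=\sum_{i:\,\mathcal T_i(y)\ne f_i}\Big(L+\log\frac1{q_i(\mathcal T_i(y))}\Big),\qquad
\Lambda_{k+1}(v)=\{y\in\mathbf Y(X_v):\ell(y)\le s_{k+1}-1\}.
$$

These updates use only the history and the prior. By unambiguity,

$$
\sum_{y\in\mathbf Y(X_v)}e^{-\ell(y)}\le(1+e^{-L})^N\le e,
$$

so $|\Lambda_{k+1}(v)|\le e^{s_{k+1}}$.

If the list has two labels, one of them has a view different from $f_i$ for some $i$. This forces $1-q_i(f_i)\ge e^{L-s_{k+1}}$. At $v^*$ we have $\mathbb E[1-q_i(f_i)]\le r(t)$, because a correct prediction of the label gives a correct prediction of its $i$-th view. Markov's inequality and a union bound now give

$$
\Pr\big[|\Lambda_{k+1}(v^*)|\ge2\big]\le Ne^{s_{k+1}-L}r(t)\le e^{s_{k+1}}\bar r.
$$

Thus (2) is maintained.

**Step 4: the loss in one stage.** All quantities now refer to $v^*$. Let $c_k$ be the probability that $v^*$ is dropped in this stage and $G$ fails. Splitting according to the first $i$ with $\delta_i>\gamma/30$ gives

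$$
\Pr[v^*\text{ is dropped in stage }k]\le60R\,c_k.\tag{6}
$$

In a high stage both sides are zero. Similarly, splitting according to the first $i$ with $\alpha_i<\gamma$ gives

$$
\Pr\big[v^*\text{ active at the start},\ G,\ \min_i\alpha_i<\gamma\big]\le\frac\gamma{1-\gamma}u_k\le2\gamma u_k.\tag{7}
$$

Let $\mathcal E$ be the event that $v^*$ is still active after the stage, $G$ holds, and every $\alpha_i\ge\gamma$. Put

$$
w=\sum_i\mathbb I\big(\mathcal T_i(y_{v^*})\ne f_i\big),\qquad
\xi=\sum_i\log_+\frac{\gamma}{e\,q_i(\mathcal T_i(y_{v^*}))}.
$$

Since $\log(e/\gamma)\le L$, we have $\ell(y_{v^*})\le2Lw+\xi$.

For each $i$, apply Lemma 1 conditionally on $\mathcal F_i$ and $v^*$, with $A=\mathcal T_i(y_{v^*})$ and $\hat A=\mathcal T_i(\mathcal A(W,X_{v^*}))$. Part (a) gives $\mathbb E[\xi\,\mathbb I(\mathcal E)]\le\mathcal I$. There are two cases.

- In a low stage, $\mathcal E$ implies $\delta_i\le\gamma/30$ for every $i$. Part (b) gives $\mathbb E[w\,\mathbb I(\mathcal E)]\le4\mathcal I$, and hence $\mathbb E[\ell(y_{v^*})\,\mathbb I(\mathcal E)]\le9L\mathcal I$.
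- In a high stage, $2Lw\le2LN\le s_{k+1}/2$. So $\ell(y_{v^*})>s_{k+1}-1$ implies $\xi>s_{k+1}/4$.

As $s_{k+1}\ge20$, Markov's inequality gives in both cases

$$
\Pr[\mathcal E,\ y_{v^*}\notin\Lambda_{k+1}(v^*)]\le\frac{10L\,\mathcal I}{s_{k+1}}.\tag{8}
$$

Suppose $v^*$ is active but not good after the stage. Then $G$ fails, or the event in (7) occurs, or the event in (8) occurs. The first case has probability at most $u_k-c_k$. Put $\kappa_k=L/(2s_{k+1})$. Combining (3), (5), (7) and (8), and using $80\le2LB$, we get

$$
b_{k+1}+c_k\le(1+2\gamma_k+\kappa_k)\,b_k+\frac{32LBd}{n'}+\kappa_ke^{-L}\bar r.\tag{9}
$$

**Step 5: all stages together.** We have $\sum_k2\gamma_k\le2$ and $\sum_k\kappa_k\le1$. Iterating (9) yields

$$
b_J+\sum_kc_k\le e^3\Big(b+\frac{32JLBd}{n'}+e^{-L}\bar r\Big).
$$

Since $s_J=L$, a label in $\Lambda_J(v^*)$ has every view equal to the corresponding mode. By unambiguity there is at most one such label, and the procedure predicts it if it exists. By (6), the error is at most

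$$
b_J+60R\sum_kc_k\le60e^3R\Big(b+\frac{32JLBd}{n'}+e^{-L}\bar r\Big).
$$

The procedure reads views only from the first $2t$ rounds. Finally, $n'\ge t/(2J)$ and $60e^3Re^{-L}\le1/4$, so the lemma follows. ∎

It remains to remove the prior and the fixed pool.

*Proof of Theorem 1.* Lemma 2 and $r(1)\le1$ give, by induction, $r(t)\le80e^3Rb+4D/t$ for every power of two $t\le n/2$. The largest such $t$ exceeds $n/4$, and $r$ is nonincreasing. Hence, for every pool and every prior,

$$
r(n)\le80e^3Rb+16D/n.
$$

Let $\mathrm{err}(\mathbf y)$ be the fraction of the pool mislabeled by $h_{\mathbf y}$, so that $b=\mathbb E\,\mathrm{err}(\mathbf y)$. A fixed pool has finitely many labelings and finitely many prediction rules. By the minimax theorem, one randomized rule for that pool satisfies

$$
\Pr[\text{the rule mispredicts }y_{v^*}]\le80e^3R\,\mathrm{err}(\mathbf y)+16D/n\quad\text{for every }\mathbf y,\tag{10}
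$$

where the probability is over $\sigma$ and the rule's randomness.

To predict at $X$, the learner arranges its datasets in $n$ rounds and puts $X$ in the last position. It assigns the item names $1,\dots,nN+1$ to these positions uniformly at random, and applies the rule for the resulting pool.

The $nN+1$ underlying fully-typed examples are independent and identically distributed. The renamed labeled pool is therefore an i.i.d. sample, independent of the arrangement. We may thus average (10) over pools. Since $\mathbb E\,\mathrm{err}(\mathbf y)\le\mathrm{OPT}$ and $L=O(\log(2NJ))$, the theorem follows. ∎

In short, unambiguity alone brings partially-typed data within polylogarithmic factors of the fully-typed benchmark at the same annotation budget. This remains true, up to $O(\log N)\cdot\mathrm{OPT}$, when no model fits the data.

### 2.4 Connection to Existing Methods

**Connection to marginal likelihood training.** Zhi et al. interpret marginal likelihood (Greenberg et al., 2018) as a surrogate for $\sum_iE_{\mathcal T_i}$. Minimizing that sum can lose a linear factor even with unlimited data.

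Take two sentences, of probabilities $1/N$ and $1-1/N$, and two models. The first model errs only on the rare sentence, in all $N$ views. The second errs only on the other sentence, in one view. Their sums of partial errors are $1$ and $1-1/N$. So the second model is selected, and its error is $(N-1)\,\mathrm{OPT}$. The guarantee of Theorem 1 therefore needs a different training principle.

**Connection to partial-label learning.** A uniformly random view defines a candidate label set of ambiguity degree at most $1-1/N$, in the sense of Cour et al. (2011). For noiseless data, the bound of Liu and Dietterich (2014) then gives error $\varepsilon$, with constant confidence, from $O((d/\varepsilon)\log(dKN/\varepsilon))$ sentences per dataset on average. Their statement uses the Natarajan dimension, which is at most $d$.

For sentences of length $T$ under a fixed tagging scheme, $\log K=\Theta(T)$. Their bound is thus linear in $T$, whereas Theorem 1 is polynomial in $\log T$ and also allows noise.

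## 3 Lower Bounds

We now construct datasets on which no learner does much better. In both constructions, dataset $i$ annotates the single type $i$. Each token is either `O` or a one-token entity of a type fixed by the sentence, so label sequences are bit strings. The vocabulary is large enough to encode the required sentences. The model classes are built for the purpose, and we make no claim about any particular CRF architecture.

### 3.1 Datasets with Noise

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $\max\{2,\log N\}\le n\le N^c$, there is a problem with $K=2^N$ and DS dimension at most $1$ on which every learner has, for some distribution,*

$$
\mathbb E\,E_{all}(\hat h)\ge c\,\frac{\log N}{\log n}\,\mathrm{OPT}+\frac18.
$$

To compare with Theorem 1, let $N$ be large and $\log N\le B\le N^{c/7}$, and take $n=\lceil B^6\rceil$. The additive error in Theorem 1 is then $O(B^5/n)<1/8$. So its factor $\Theta(\log N/\log B)$ is optimal up to a constant. In the same way, any guarantee with additive error $\lambda^{O(1)}d/n$ must have factor $\Omega(\log N/\log\log N)$.

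*Proof.* We build $H$ levels of labels, where $H$ is chosen below. Each level is hidden by the levels above it, and true noise is needed only at an extra level $H+1$. Sentences have $N$ tokens, token $i$ can have only type $i$, and $X$ is uniform on a set $\mathcal X$ of $20(nN)^2$ sentences.

**Flags.** Put $p_j=2/(j+3)$. Let $\beta_j=2/((j+2)(j+3))$ for $j<H$, and let $\beta_H=p_H$. Consider the Markov chain of bits $a_1,\dots,a_{H+1}$ with

$$
a_1=1,\qquad\Pr[a_{j+1}=0\mid a_j=1]=p_j,\qquad\Pr[a_{j+1}=1\mid a_j=0]=\beta_j.
$$

For $j<H$ we have $1-\beta_j=(1-p_j)/(1-p_{j+1})$. So, given $a_j=0$, some later flag equals $1$ with probability $p_j$.

Given $a_j=1$, all later flags vanish with probability $g_j$, where $g_j=p_j(1-p_{j+1})$ for $j<H$ and $g_H=p_H$. Thus $g_j\le p_j\le1/2$ and $g_1\ge3/10$.

The inequality $\Pr[a_{j+1}=1]\le(1-p_j)\Pr[a_j=1]+\beta_j$ gives, by induction, $\Pr[a_j=1]\le3/(j+2)$ for $j\le H$. One more step gives

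$$
\Pr[a_{H+1}=1]\le5/(H+3).\tag{11}
$$

**Parameters.** Let $M$ be the least common denominator of all the numbers $p_j$, $\beta_j$, $g_j/p_j$ and $g_j/(1-g_j)$. Then $\log M=O(H\log(2H))$.

Each level $j\ge2$ gives each example a pair $(U_j,V_j)$, uniform on $\{1/M,\dots,1\}^2$. The variable $U_j$ drives the transition from $a_{j-1}$ to $a_j$. At level $H+1$ the pair is drawn afresh for each example. At levels $2,\dots,H$ it is a function of the sentence, specified by a seed.

Let $\theta_1$ be a uniform string of six bits. For $2\le j\le H$, let $\theta_j$ be $\theta_{j-1}$ followed by an independent seed for level $j$, written as a bit string of fixed length. Reserve for level $j$ a block of $1+|\theta_j|$ types, and let $S_j$ be the total size of the first $j$ blocks. Types outside all blocks never occur.

We choose the seed of level $j$ so that its pairs on any $nS_{j-1}$ distinct sentences are independent and uniform. The standard polynomial construction of $k$-wise independence does this as follows. For each maximal prime power $\pi^a$ dividing $M$, take a field of characteristic $\pi$ whose size lies between $\max\{\pi^a,|\mathcal X|\}$ and $M|\mathcal X|$. Identify the sentences with distinct field elements. Evaluate a uniform polynomial of degree less than $k$ at each of them, and keep $a$ base-$\pi$ coordinates of the value. Combining independent choices over the primes gives $k$-wise independent uniform values in a set of size $M$. Two independent copies give pairs.

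This seed has $O(k\log M\log(M|\mathcal X|))$ bits. If $H\le\log N\le n\le N$, it follows that $S_j\le n^{C_0}S_{j-1}$ for an absolute constant $C_0\ge3$. Also $S_1=7\le n^{C_0}$. All blocks therefore fit if we take

$$
H=\Big\lfloor\frac{\log N}{C_0\log n}\Big\rfloor.
$$

With $c=1/(80C_0)$, we have $H\ge1$ and $H/40\ge c\log N/\log n$.

**Labels.** The *level-$l$ label* of an example is defined blockwise. If $l\le H$, block $l$ holds the string $(1,\theta_l)$, and later blocks are zero. Each bit of a block $j<l$ equals $\mathbb I(V_l\le\nu)$, where

$$
\nu=\begin{cases}
g_j/p_j&\text{if }a_j=0,\\
g_j/(1-g_j)&\text{if }a_j=1\text{ and the corresponding bit of }(1,\theta_j)\text{ is }0,\\
0&\text{if }a_j=1\text{ and that bit is }1.
\end{cases}
$$

The true label has the largest level $l\le H+1$ with $a_l=1$. For $\theta=\theta_H$, the model $h_\theta$ outputs the label of the largest level $l\le H$ with $a_l=1$. Let $\mathcal H=\{h_\theta\}$. Each $\theta$ defines a distribution, and (11) gives $\mathbb E_\theta\mathrm{OPT}\le5/(H+3)$.

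**Dimension.** A label of level $l\le H$ reveals $l$, through its last nonzero block, and reveals $\theta_l$. Suppose the predictions on two sentences contain a pseudo-cube. Choose a label of the highest level $l$ occurring in it, say at $X$.

All models that output this label at $X$ share $\theta_l$. Within the pseudo-cube, their labels at the other sentence have level at most $l$, so they are determined by $\theta_l$. Hence no two of these vectors differ at the other sentence, a contradiction. Projections of pseudo-cubes are pseudo-cubes, so the DS dimension is at most $1$.

**Masking.** Fix $\theta_j$ and a sentence, and suppose that the pairs of all levels above $j$ are truly random. Then every bit in block $j$ of the true label is $1$ with probability exactly $g_j$. Indeed, in the three cases defining $\nu$, this probability is respectively

$$
p_j\cdot\frac{g_j}{p_j},\qquad(1-g_j)\cdot\frac{g_j}{1-g_j},\qquad g_j.
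$$

Condition on the training and test sentences, and assume that the training sentences are distinct. Let $O_j$ be the bits observed in the datasets of block $j$. Define experiment $j$ by using the seeds up to level $j$ and truly random pairs above it, and by recording $(\theta_1,O_1,\dots,O_j)$. This is well defined because higher levels affect these blocks only through their pairs. Experiment $H$ is the real one.

In experiment $j$, condition on $\theta_j$. The observed bits are then independent, as they come from different examples, and those in $O_j$ are Bernoulli$(g_j)$. Hence $O_j$ is independent of $(\theta_1,O_1,\dots,O_{j-1})$.

For $j\ge2$, the latter tuple uses the seed of level $j$ only through its pairs on $nS_{j-1}$ distinct sentences. It therefore has the same law in experiments $j$ and $j-1$. By induction, $(O_1,\dots,O_H)$ is independent of $\theta_1$.

**Error.** The test label has level $1$ with probability $g_1\ge3/10$, and a correct prediction must then contain $\theta_1$. The training sentences fail to be distinct with probability at most $1/40$. When they are distinct, the learner guesses $\theta_1$ with probability at most $1/64$. Its error, averaged over $\theta$, is thus at least $3/10-1/40-1/64>1/4$. Consequently,

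$$
\mathbb E_\theta\Big[\mathbb E\,E_{all}(\hat h)-\frac H{40}\,\mathrm{OPT}\Big]\ge\frac14-\frac18=\frac18,
$$

and some $\theta$ gives the required distribution. ∎

### 3.2 Datasets without Noise

**Theorem 3.** *For all $N,T\ge2$ and $d,n\ge1$, there is a problem with sentences of length $T$, $K=2^T$ and DS dimension at most $d$ with the following property. Every learner has, for some distribution with $\mathrm{OPT}=0$,*

$$
\mathbb E\,E_{all}(\hat h)\ge\frac18\min\Big\{1,\frac{d\log T}{4n}\Big\}.
$$

*Proof.* There is one neutral sentence, which every model labels all `O`. The other sentences are pairs $(g,z)$, with a group $g\in\{1,\dots,d\}$ and $z\in\{1,\dots,N\}^T$. For $\theta\in\{0,1\}^{d\times T}$, the model $h_\theta$ marks token $t$ of $(g,z)$ as an entity of type $z_t$ exactly when $\theta_{g,t}=1$. Labels within a group determine each other, so the DS dimension is at most $d$.

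Draw $\theta$ uniformly and label by $h_\theta$. Give each group probability $p=\min\{1/d,\log T/(4n)\}$, with $z$ uniform. Put the remaining mass on the neutral sentence.

With probability at least $1/2$, group $g$ has at most $2pnN$ training sentences. Each of them reveals each bit $\theta_{g,t}$ independently with probability $1/N$. The bits then remain hidden independently, each with probability at least

$$
(1-1/N)^{2pnN}\ge e^{-4pn}\ge1/T.
$$

So some bit remains hidden with conditional probability at least $1/2$. In that case the learner errs on a test sentence of group $g$ with probability at least $1/2$. Its error, averaged over $\theta$, is at least $dp/8$. ∎

Thus no bound in terms of $d$, $N$ and $n$ alone can tend to zero, although the fully-typed error is at most $d/(n+1)$.

## 4 Related Work

Two lines of work are relevant: fully supervised learning with many labels, and learning from incomplete annotations.

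### 4.1 Sequence Labeling and Multiclass Learning

Under sentence-level error, sequence labeling is multiclass learning with a very large label set. Daniely and Shalev-Shwartz (2014) introduced the DS dimension, and Brukhim et al. (2022) showed that it characterizes learnability. Hanneke et al. (2026) and Pabbaraju (2026) proved the sharp bounds that we use.

Several of our techniques have earlier sources. Reducing the label space to short lists appears in Brukhim et al. (2022) and Cohen et al. (2025). Bounding Bayesian prediction error by information gain goes back to Haussler, Kearns and Schapire (1994). Labels that encode the model are a familiar device in multiclass constructions (Daniely and Shalev-Shwartz, 2014). To our knowledge, the control of noise across stages in Lemma 2 and the masking chain in Theorem 2 are new.

### 4.2 Training with Incomplete Annotations

The closest results are inequality (1), the related ambiguity-degree inequality of Cour et al. (2011), and the noiseless bound of Liu and Dietterich (2014). Wang, Ning and Roth (2020) study learnability from general indirect signals. Ning et al. (2019) compare partial and complete annotation at a fixed budget, using mutual information and experiments. Fotakis et al. (2021) learn from coarse labels that preserve the distribution of the fine label. That condition can fail here, since the laws of the separate views need not determine their joint law.

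For a finite class, classical pairwise tournaments (Devroye and Lugosi, 2001) offer a route to a constant factor, at a cost governed by the logarithm of the class size. On a sample, that logarithm can be of order $d\log K$. This corresponds to the extreme choice $B\approx\log(Kn)$ in Theorem 1. Our contribution is the range of much smaller $B$.

## 5 Conclusion

We have shown that the factor $N$ in the guarantee of Zhi et al. can be avoided by changing the learner. When the additive error is $\lambda^{O(1)}d/n$, the best possible factor is $\Theta(\log N/\log\log N)$. An overhead of $N^\eta$ in the sample size brings it down to $O(1/\eta)$.

The additive error is not determined exactly. For noiseless data and fixed $N$, the overhead over $d/n$ lies between order $\log\log K$ and $(\log\log(Kn))^{2+o(1)}$. It also remains open whether an efficient training method attains our guarantees for CRFs.
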